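# Learning Bounded Unions of Pattern Languages Over Groups: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Hölzl, Jain and Stephan that bounded unions of pattern languages over a finitely generated Abelian group are explanatorily learnable. A pigeonhole argument shows that a union of $m$ cosets includes a pattern language as soon as it includes an explicitly given finite sample of it. The learner then outputs the first hypothesis which contains the data and whose sample has been observed. The same pigeonhole argument yields their automatic learner for bounded unions of patterns with boundedly many variable occurrences over finitely generated automatic groups. Both results are obtained for every automatic presentation of the group.

## 1 Introduction

In the model of Gold [7], a learner receives the elements of an unknown language one after another and has to settle eventually on a correct description of that language. The pattern languages of Angluin [1] are a central example of a class which can be learnt in this way. Hölzl, Jain and Stephan [9] carried patterns over to groups. Their main theorem [9, Theorem 24] states that, over a finitely generated Abelian group, the unions of at most $m$ pattern languages are explanatorily learnable. A companion result [9, Theorem 12] provides an automatic learner over every finitely generated automatic group when the number of variable occurrences is bounded as well.

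The original proof of the main theorem has four stages. Patterns are reduced to a one-variable normal form. Two distinct elements of a free Abelian group are shown to lie together in only finitely many pattern languages. A learner for free Abelian groups grows a tree of candidate patterns and compares its leaves by approximate inclusion. Finally, groups with torsion are reduced to the free case.

A second proof can be assembled from general theory. Wright [17] showed that finite elasticity is preserved by bounded unions and implies learnability of indexed families; see Motoki, Shinohara and Wright [12] for the corrected definition. De Brecht, Kobayashi, Tokunaga and Yamamoto [4] related finite elasticity to the ascending chain condition, which holds for cosets in a finitely generated Abelian group. Kameda, Tokunaga and Yamamoto [10] studied bounded unions in this framework. Written out in full, this route needs the chain condition, the union theorem, whose usual proof uses the infinite Ramsey theorem, and the construction of a learner from finite elasticity.

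The proof given here needs none of these steps. Lemma 5 is a finite pigeonhole argument about cosets in an arbitrary group. Proposition 6 applies it to a shortest product lying outside a union of cosets and obtains a finite test for inclusion. Theorem 7, the main theorem, then follows by enumerating hypotheses. Section 5, which is independent of Section 4, derives the companion result from the same lemma. No result of [9] is used.

The ingredients have the following predecessors. The sequences counted in Lemma 5 are finite versions of those of Wright. Fabiański, Pilipczuk, Siebertz and Toruńczyk [6] call them semi-ladders, and their Ramsey argument for positive Boolean combinations also gives a bound on the length. Sambale [15] bounds a symmetric variant by linear algebra and applies this to the translates of a union of cosets. Eliminating the subgroups one at a time goes back to Neumann [13]. For residue classes of integers, Proposition 6 is a weak form of the theorem of Crittenden and Vanden Eynden [5] that $m$ classes covering $2^m$ consecutive integers cover all integers; the shortening of a word in its proof is familiar from automata theory. Learning from characteristic samples is due to Angluin [2], and Sato, Mukouchi and Zheng [16] obtained such samples for unions of regular string patterns from short substitutions. The contribution of this article is to combine these ideas into a direct proof of both theorems.

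## 2 Preliminaries

Groups are written multiplicatively and $\langle S\rangle$ is the subgroup generated by $S$. A *coset* of a subgroup $H$ is always a right coset $Hg$.

A *pattern* over a group $G$ is a finite string $\pi$ of constants from $G$, variables $x_1,x_2,\ldots$ and inverted variables $x_1^{-1},x_2^{-1},\ldots$ Substituting $g_i$ for $x_i$ and multiplying out gives an element $\pi(g_1,g_2,\ldots)$ of $G$. The set of all these elements is the *pattern language* $L(\pi)$. The class $\mathbf{Pat}^m(G)$ consists of the unions of at most $m$ pattern languages. The class $\mathbf{Pat}_n(G)$ consists of the languages of patterns with at most $n$ occurrences of variables, inverted or not, and $\mathbf{Pat}^m_n(G)$ consists of the unions of at most $m$ such languages. As the case $m=0$ is trivial, $m\geq 1$ is assumed.

The *convolution* of several strings is obtained by writing them on parallel tracks and padding them to equal length. A relation is *automatic* if the convolutions of its tuples form a regular set, and a function is automatic if its graph is. An *automatic presentation* of $G$ identifies $G$ with a regular set in such a way that multiplication is automatic; a group having one is called automatic. An *automatic family* is a class $\{U_e : e\in E\}$ for which $E$ is regular and nonempty and the relation $g\in U_e$ is automatic. The following two background facts are also used in [9].

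**Fact 1 (Blumensath and Grädel [3], Hodgson [8], Khoussainov and Nerode [11]).** *From a first-order formula over automatic relations, and automata for these relations, one can compute an automaton for the relation defined by the formula.*

**Fact 2 (Oliver and Thomas [14]).** *A finitely generated group has an automatic presentation iff it has an Abelian subgroup of finite index.*

The main theorem uses Fact 2 only for the existence of a presentation. This is the easy case of a product of a finite group with copies of $\mathbb Z$ written in binary.

By Fact 1, the relation $g\in L(\pi)$ is decidable, uniformly in $g$ and $\pi$, over every automatic group. Furthermore, after multiplying adjacent constants and renaming variables, a pattern with at most $n$ variable occurrences has the form

$$c_0\,y_1\,c_1\cdots y_\ell\,c_\ell,\qquad \ell\le n,\quad c_j\in G,\quad y_j\in\{x_1^{\pm1},\ldots,x_n^{\pm1}\}.\tag{1}$$

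There are finitely many sequences $y_1,\ldots,y_\ell$. So a list of at most $m$ such patterns can be coded by the convolution of its constants with one symbol recording these sequences. Membership in the coded language is a finite disjunction of existential formulas. Hence $\mathbf{Pat}_n(G)$ and $\mathbf{Pat}^m_n(G)$ are automatic families whenever $G$ is automatic.

**Definition 3 (Based on Gold [7]).** A *text* for $L\subseteq G$ is an infinite sequence over $L\cup\{\#\}$ in which every element of $L$ occurs; the symbol $\#$ marks a pause. A *hypothesis space* is an indexed collection of languages with uniformly decidable membership.

A *learner* starts from a fixed memory state. For each item of a text it computes, from that item and its memory, a new memory and a hypothesis. The hypothesis is an index in the hypothesis space or the symbol "?". The learner **Ex**-*learns* (explanatorily learns) a class $\mathcal L$ if, on every text for every $L\in\mathcal L$, all but finitely many of its hypotheses are one and the same index of $L$. It is *automatic* if its update function is automatic, and *iterative* if its memory is its latest hypothesis.

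## 3 A counting lemma

In this section $G$ is an arbitrary group.

**Definition 4.** Let $H_1,\ldots,H_k$ be subgroups of $G$, not necessarily distinct. A set has *type* $(H_1,\ldots,H_k)$ if it can be written as $C_1\cup\dots\cup C_k$, where each *part* $C_i$ is empty or a coset of $H_i$.

A *staircase* of length $N$ is a sequence $(g_1,L_1),\ldots,(g_N,L_N)$ with $g_j\in G$ and $L_j\subseteq G$ such that each $L_j$ contains $g_1,\ldots,g_{j-1}$ but not $g_j$.

**Lemma 5.** *A staircase whose sets all have type $(H_1,\ldots,H_k)$ has length at most $(k+1)!$.*

*Proof.* The proof is by induction on $k$. If $k=0$ then all sets are empty, so the length is at most $1$.

Let $k\geq1$ and let the last set of the staircase be $L_N=C_1\cup\dots\cup C_k$. Fix $i$ and let $J_i=\{j<N : g_j\in C_i\}$. For $j\in J_i$, the $i$-th part of $L_j$ does not contain $g_j$. It is therefore disjoint from $C_i$, since two cosets of $H_i$ are equal or disjoint. So the pairs $(g_j,L_j)$ with $j\in J_i$ still form a staircase when each $L_j$ is replaced by the union of its other $k-1$ parts. By induction, $|J_i|\le k!$. Every $j<N$ belongs to some $J_i$, and hence $N\le 1+k\cdot k!\le (k+1)!$. □

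## 4 Learning bounded unions over Abelian groups

The next proposition holds in every group. Its point is that the bound does not depend on which cosets form the union.

**Proposition 6.** *Let $a\in G$ and $S\subseteq G$, and let $L$ be a union of at most $m$ cosets. If $L$ contains all products $as_1\cdots s_\ell$ with $s_1,\ldots,s_\ell\in S$ and $0\le\ell<(m+1)!$, then it contains these products for every $\ell$.*

*Proof.* Otherwise choose a product $as_1\cdots s_\ell\notin L$ with $\ell$ least. For $j=0,\ldots,\ell$ let

$$g_j=as_1\cdots s_j\qquad\text{and}\qquad L_j=\{g\in G : g\,s_{j+1}\cdots s_\ell\in L\}.$$

Then $g_j\notin L_j$. For $i<j$, the product $g_i\,s_{j+1}\cdots s_\ell$ has fewer than $\ell$ factors from $S$, so $g_i\in L_j$. Thus the pairs $(g_j,L_j)$ form a staircase of length $\ell+1$. Its sets are right translates of $L$ and so have a common type with at most $m$ entries. Lemma 5 gives $\ell<(m+1)!$, which contradicts the assumption. □

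**Theorem 7.** *Let $G$ be a finitely generated Abelian group. Then $G$ has an automatic presentation and, for every such presentation and every $m$, the class $\mathbf{Pat}^m(G)$ is* **Ex**-*learnable, with sets of at most $m$ patterns as hypotheses.*

*Proof.* A presentation exists by Fact 2. Fix one, together with generators $b_1,\ldots,b_d$ of $G$. By commutativity, a pattern $\pi$ can be rewritten as $a\,x_1^{k_1}\cdots x_r^{k_r}$ with $a\in G$ and $k_j\in\mathbb Z$. So $L(\pi)$ is the coset $a\langle S\rangle$, where $S=\{b_i^{\pm k_j} : 1\le i\le d,\ 1\le j\le r\}$. Define its finite subset

$$D(\pi)=\{as_1\cdots s_\ell : s_1,\ldots,s_\ell\in S,\ 0\le \ell<(m+1)!\}.$$

Let $P_0,P_1,\ldots$ be an effective list of all sets of at most $m$ patterns, and put $U_e=\bigcup_{\pi\in P_e}L(\pi)$ and $D_e=\bigcup_{\pi\in P_e}D(\pi)$. Membership in $U_e$ is uniformly decidable and the finite set $D_e$ can be computed from $e$. By Proposition 6, every union $L$ of at most $m$ cosets, and in particular every $L\in\mathbf{Pat}^m(G)$, satisfies

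$$D_e\subseteq L\iff U_e\subseteq L.\tag{2}$$

Having read $t$ items, among which the group elements form the set $X$, the learner outputs the least $e\le t$ which passes the test

$$D_e\subseteq X\subseteq U_e.$$

If there is none, it outputs "?".

Consider a text for $L\in\mathbf{Pat}^m(G)$ and an index $e$. One of the following cases applies.

(a) If $U_e=L$, then $e$ passes from the time when all of $D_e$ has appeared.

(b) If $U_e\not\subseteq L$, then $D_e\not\subseteq L$ by (2), so $e$ never passes.

(c) If $L\not\subseteq U_e$, then $e$ fails from the time when an element of $L-U_e$ has appeared.

Hence the learner converges to the least index of $L$. □

This completes the proof of the main theorem. It is noted in [9] that the learner can be made iterative, and this too follows from (2).

**Remark 8.** For finite $X\subseteq G$, let $\overline X$ be the intersection of all unions of at most $m$ cosets which contain $X$. It suffices to intersect the finitely many unions obtained by partitioning $X$ into at most $m$ nonempty sets $Y$ and replacing each $Y$ by the least coset containing it, namely $y\langle y^{-1}Y\rangle$ with $y\in Y$. Once elements are expressed in the generators, membership in such a coset amounts to solving linear equations over $\mathbb Z$. So $g\in\overline X$ is decidable.

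The iterative learner keeps a pair $(X,e)$, initially $(\emptyset,0)$, which is also its hypothesis and names $U_e$. On a group element $g\notin\overline X$ it moves to $(X\cup\{g\},0)$. On any other item it keeps its pair if $D_e\subseteq\overline X$ and $X\subseteq U_e$, and moves to $(X,e+1)$ otherwise.

On a text for $L=U_i$, the set $\overline X$ contains all data seen and is a subset of $L$. Once $D_i$ has appeared, (2) gives $\overline X=L$, and $X$ no longer changes. For this final $X$, the two conditions are equivalent to $U_e\subseteq L$ and $L\subseteq U_e$, respectively. So the counter stops at the least index of $L$.

## 5 Automatic learning with few variable occurrences

When the number of variable occurrences is bounded, a single type serves for the whole class, so Lemma 5 applies directly. The following proposition is a coordinate-free form of the calculation in [9, Proposition 11].

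**Proposition 9.** *Suppose $G$ has an Abelian subgroup of finite index. Then, for all $m$ and $n$, the members of $\mathbf{Pat}^m_n(G)$ have a common type.*

*Proof.* Intersecting the finitely many conjugates of the given subgroup yields a normal Abelian subgroup $A$ of finite index. Let $R$ be a set of representatives of its cosets.

Let $\pi$ be as in (1) and fix $t\in R^n$. For $u\in A^n$, substitute $u_it_i$ for each $x_i$. The result has the form $d_0\,y_1(u)\,d_1\cdots y_\ell(u)\,d_\ell$, where $y_j(u)=u_i^{\pm1}$ when $y_j=x_i^{\pm1}$, the $d_j$ do not depend on $u$, and $d_0\cdots d_\ell=\pi(t)$. With $p_j=d_0\cdots d_{j-1}$, this gives

$$\pi(u_1t_1,\ldots,u_nt_n)=f_{\pi,t}(u)\,\pi(t),\qquad\text{where}\quad f_{\pi,t}(u)=\prod_{j=1}^{\ell}p_j\,y_j(u)\,p_j^{-1}.$$

Since $A$ is normal and Abelian, $f_{\pi,t}$ is a homomorphism from $A^n$ to $A$, and it is unchanged when each $p_j$ is replaced by its representative in $R$. It is thus determined by at most $n$ pairs from the finite set $R\times\{x_1^{\pm1},\ldots,x_n^{\pm1}\}$. So only finitely many subgroups $f_{\pi,t}(A^n)$ arise as $\pi$ and $t$ vary.

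As $G=AR$, the language $L(\pi)$ is the union of the cosets $f_{\pi,t}(A^n)\,\pi(t)$ with $t\in R^n$. Listing each of the finitely many subgroups $m|R|^n$ times therefore gives the required type. □

**Theorem 10.** *Let $G$ be a finitely generated group with any automatic presentation. For all $m$ and $n$, every automatic family $\mathcal L=\{U_e : e\in E\}\subseteq\mathbf{Pat}^m_n(G)$ has an automatic* **Ex**-*learner whose hypothesis space is this family. In particular, this holds for $\mathbf{Pat}_n(G)$ and $\mathbf{Pat}^m_n(G)$.*

*Proof.* By Fact 2, Proposition 9 and Lemma 5, the staircases with sets from $\mathcal L$ have length at most some constant $N$. Say that a list $X$ of group elements *forces* $g$ if every member of $\mathcal L$ which contains all entries of $X$ also contains $g$.

The memory of the learner is a list $X$ of at most $N$ elements, initially empty, coded by the convolution of its length and its entries. A datum $g\neq\#$ is appended iff $X$ does not force $g$ and $X$ has fewer than $N$ entries. The learner then outputs the length-lexicographically least $e$ such that $U_e$ is exactly the set of elements forced by $X$. If there is no such $e$, it outputs a fixed index. Since $N$ is a constant, these rules are first-order definable from automatic relations, and the learner is automatic by Fact 1.

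Suppose the current list $(g_1,\ldots,g_j)$ does not force $g$. Then each of $g_1,\ldots,g_j,g$ is omitted by some member of $\mathcal L$ which contains its predecessors. This gives a staircase of length $j+1$, so $j<N$. Hence the bound on the length never prevents a datum from being appended.

On a text for $L\in\mathcal L$, the list changes at most $N$ times. Its final value consists of elements of $L$ and so forces only elements of $L$. Conversely, each element of $L$ is forced immediately after it has been processed, and it stays forced as the list grows. So the final list forces exactly $L$, and the learner converges to an index of $L$. □

The hypothesis of this learner is an automatic function of its memory, and the memory converges. Using the list $X$ itself as a name for the conjectured language therefore makes the learner iterative as well.

## 6 Conclusion and Future Work

Two learnability theorems of Hölzl, Jain and Stephan [9, Theorems 12 and 24] were derived from one bound on the length of staircases. Applied to the translates of the target language, the bound gives explicit characteristic samples over Abelian groups. Applied to the whole class $\mathbf{Pat}^m_n(G)$, it limits the number of data which a learner has to store.

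The first argument does not depend on finite elasticity, that is, on the absence of infinite staircases in the class. Its only use of commutativity is to write each pattern language as $a\langle S\rangle$ with $S$ finite. It therefore also learns the unions of at most $m$ cosets of finitely generated subgroups in any finitely generated group in which membership in such subgroups is uniformly decidable. An example is the free group on $a,b$. There finite elasticity fails already for $m=1$, as the elements $g_j=b^jab^{-j}$ and the subgroups $\langle g_1,\ldots,g_{j-1}\rangle$ form an infinite staircase.

No attempt was made to optimise the bound $(m+1)!$ or the running time of the learner. Determining how small the samples $D_e$ can be made is left for future work.

## References

1. Dana Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.
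2. Dana Angluin. Inference of reversible languages. *Journal of the ACM*, 29(3):741–765, 1982.
3. Achim Blumensath and Erich Grädel. Automatic structures. *Logic in Computer Science*, LICS 2000, pages 51–62, 2000.
4. Matthew de Brecht, Masanori Kobayashi, Hiroo Tokunaga and Akihiro Yamamoto. Inferability of closed set systems from positive data. *New Frontiers in Artificial Intelligence*, JSAI 2006. Springer LNAI 4384:265–275, 2007.
5. Richard B. Crittenden and Charles L. Vanden Eynden. Any $n$ arithmetic progressions covering the first $2^n$ integers cover all integers. *Proceedings of the American Mathematical Society*, 24:475–481, 1970.
6. Grzegorz Fabiański, Michał Pilipczuk, Sebastian Siebertz and Szymon Toruńczyk. Progressive algorithms for domination and independence. arXiv:1811.06799, 2018.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
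8. Bernard R. Hodgson. Décidabilité par automate fini. *Annales des sciences mathématiques du Québec*, 7(1):39–57, 1983.
9. Rupert Hölzl, Sanjay Jain and Frank Stephan. Learning pattern languages over groups. *Theoretical Computer Science*, 742:66–81, 2018. Preliminary version at ALT 2016; statement numbers refer to the full version.
10. Yuichi Kameda, Hiroo Tokunaga and Akihiro Yamamoto. Learning bounded unions of Noetherian closed set systems via characteristic sets. *Grammatical Inference*, ICGI 2008. Springer LNAI 5278:98–110, 2008.
11. Bakhadyr Khoussainov and Anil Nerode. Automatic presentations of structures. *Logic and Computational Complexity*, LCC 1994. Springer LNCS 960:367–392, 1995.
12. Tatsuya Motoki, Takeshi Shinohara and Keith Wright. The correct definition of finite elasticity: corrigendum to identification of unions. *Computational Learning Theory*, COLT 1991, page 375, 1991.
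13. Bernhard H. Neumann. Groups covered by permutable subsets. *Journal of the London Mathematical Society*, 29:236–248, 1954.
14. Graham Oliver and Richard M. Thomas. Automatic presentations for finitely generated groups. *Theoretical Aspects of Computer Science*, STACS 2005. Springer LNCS 3404:693–704, 2005.
15. Benjamin Sambale. On the complement of a union of cosets. arXiv:2609.09052, 2026.
16. Masako Sato, Yasuhito Mukouchi and Dao Zheng. Characteristic sets for unions of regular pattern languages and compactness. *Algorithmic Learning Theory*, ALT 1998. Springer LNAI 1501:220–233, 1998.
17. Keith Wright. Identification of unions of languages drawn from an identifiable class. *Computational Learning Theory*, COLT 1989, pages 328–333, 1989.
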